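# Two person linear-quadratic differential games with Markovian jumps: the maximal number of isolated closed-loop equilibrium gains is $2^{\Theta(mnD)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the closed-loop Nash equilibria of a two person non-zero-sum linear-quadratic (LQ, for short) differential game in infinite horizon with $n$ states, $m\le n$ inputs per player and $D$ regimes. The largest possible number of isolated equilibrium feedback gains lies between $2^{cmnD}$ and $3^{6mnD}$, where $c>0$ is an absolute constant. In particular, it is $2^{\Theta(n^2)}$ for the deterministic game with $m=n$. For $n\ge2$ and every generator, the lower bound is reached by games with stable dynamics, positive definite state weights and no cross terms, even if one counts only equilibria that attract the Riccati differential equations. If $n,D\ge 2$, or $n=1$ and $D\ge6$, it is also reached, for a suitable generator, by games in which each frozen regime has exactly one equilibrium gain. The proof embeds a problem of Schubert calculus in the cross-coupled algebraic Riccati equations (CAREs, for short).

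## 1. Introduction

Fix a complete probability space carrying an irreducible continuous-time Markov chain $\alpha$ with state space $\mathcal S=\{1,\dots,D\}$ and generator $\Pi=(\pi_{ij})$, and let $\mathbb F$ be its augmented filtration. The deterministic case $D=1$ is included. We write $L^2_{\mathbb F}$ for the progressively measurable processes with $\mathbb E\int_0^\infty|\varphi|^2dt<\infty$, and $\mathcal D(\mathbb H)$ for the families $(\Lambda(i))_{i\in\mathcal S}$ in $\mathbb H$. The players are $k=1,2$, and $l$ always denotes the opponent of $k$.

The state $X\in\mathbb R^n$ and the controls $u_k\in\mathbb R^m$ satisfy
$$\dot X=A(\alpha)X+B_1(\alpha)u_1+B_2(\alpha)u_2+b,\qquad X(0)=x,\quad\alpha_0=i.$$
With $w=(X;u_1;u_2)$, Player $k$ minimizes
$$J_k=\mathbb E\int_0^\infty\big[\langle W^k(\alpha)w,w\rangle+2\langle(q^k;\rho_1^k;\rho_2^k),w\rangle\big]dt,\qquad
W^k=\begin{pmatrix}Q^k&S_1^{k\top}&S_2^{k\top}\\S_1^k&R_{11}^k&R_{12}^k\\S_2^k&R_{21}^k&R_{22}^k\end{pmatrix}.$$
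We assume that $W^k(i)$ is symmetric, $R^k_{kk}(i)>0$, and $b,q^k,\rho^k_1,\rho^k_2\in L^2_{\mathbb F}$.

A family $M\in\mathcal D(\mathbb R^{n\times n})$ satisfies *Condition (A)* if there are matrices $P(i)>0$ with
$$M(i)^\top P(i)+P(i)M(i)+\sum_j\pi_{ij}P(j)<0,\qquad i\in\mathcal S.$$
Put $B=(B_1,B_2)$. A gain $\Theta=(\Theta_1;\Theta_2)\in\mathcal D(\mathbb R^{2m\times n})$ is a *stabilizer* if $A+B\Theta$ satisfies Condition (A).

**Problem (M-GLQ).** Find a stabilizer $\Theta$ and $\nu_1,\nu_2\in L^2_{\mathbb F}$ with the following property. For each $k$ and $(x,i)$, when the opponent uses the law $u_l=\Theta_l(\alpha)X+\nu_l$, the law $u_k=\Theta_k(\alpha)X+\nu_k$ minimizes $J_k$ among all $u_k\in L^2_{\mathbb F}$ for which $X\in L^2_{\mathbb F}$.

Such a pair $(\Theta,\nu)$ is a *closed-loop Nash equilibrium*. We call $\Theta$ an *equilibrium gain* if $(\Theta,0)$ is an equilibrium when the inhomogeneous terms vanish. Let $\mathcal N(n,m,D)$ be the supremum, over all coefficients and generators, of the number of isolated equilibrium gains.

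Coupled Riccati equations for non-zero-sum games go back to Starr and Ho [1]. Wu, Li and Zhang [2] characterized the equilibria of Problem (M-GLQ) by cross-coupled CAREs and backward stochastic differential equations (BSDEs, for short), and [3] extends this to diffusions. With one player, the CAREs have at most one stabilizing solution. With two players they may have several [4], and the characterization does not say how many.

The count is understood in the scalar deterministic game without cross terms. Weeren, Schumacher and Engwerda [5] showed that several equilibria may coexist, even among those that are stable for the Riccati differential equations. Engwerda [6] obtained the sharp bound $2^N-1$ for $N$ players, hence three for two players. Recent work in discrete time also concerns scalar games [7]. In higher dimension, Possieri and Sassano [8] compute all equilibria of a given game by algebraic methods. The only general estimates we know are the elementary ones. Decoupled scalar games, slightly perturbed, give $3^{nD}$ equilibria, and Bézout's theorem allows at most $2^{n(n+1)D}$ nondegenerate solutions of the CAREs. For finite games, a corresponding counting problem was solved by McKelvey and McLennan [9].

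We prove that, for all $n\ge m\ge1$ and $D\ge 1$,
$$2^{cmnD}\le\mathcal N(n,m,D)\le3^{6mnD}.\tag{1}$$
Thus $\log\mathcal N$ is comparable to the number of entries of the feedback gains. When $m=n$, the Bézout exponent has the correct order and the exponent suggested by the scalar theory does not.

For $n\ge2$ the lower bound survives several restrictions that might be expected to reduce multiplicity. The uncontrolled dynamics can be dissipative and the costs free of cross terms. The equilibria counted can all be attracting, and can all extend to arbitrary inhomogeneous data. When $n,D\ge2$, or $n=1$ and $D\ge6$, a suitable chain produces the same order of multiplicity from regimes that are separately uniquely solvable. Our constant $c$ is very small, and we do not determine $\mathcal N$ exactly.

The main step is to find a degenerate game near which the Riccati equations reduce to an arbitrary network of cubic matrix equations. One node of the network multiplies two whole matrices. This lets us impose of order $p^2$ scalar equations with only $O(p)$ states. Realizing prescribed dynamics on a slow manifold is an idea from other fields; see Poláčik [10] and Vakulenko [11]. The equations we embed describe subrepresentations of a Kronecker quiver. Their enumeration by Schubert calculus is due to Crawley-Boevey [12]; see also [13].

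Section 2 collects facts on the Riccati equations and two perturbation lemmas. Section 3 builds networks with many sinks. Section 4 proves the main results, and Section 5 gives two explicit examples.

## 2. Preliminary results

For a gain $\Theta$, put $W^k_\Theta=(I;\Theta)^\top W^k(I;\Theta)$ and
$$(\mathcal L_\Theta P)(i)=(A+B\Theta)(i)^\top P(i)+P(i)(A+B\Theta)(i)+\sum_j\pi_{ij}P(j).$$
If $\Theta$ is a stabilizer, the closed loop is exponentially stable in mean square and $\mathcal L_\Theta$ is invertible on symmetric families [14]. The next result is the homogeneous case of the characterization in [2]. We include its short proof.

**Proposition 2.1.** *Let $\Theta$ be a stabilizer and $P_k=-\mathcal L_\Theta^{-1}W^k_\Theta$. Then $\Theta$ is an equilibrium gain if and only if, in every regime,*
$$B_k^\top P_k+S^k_k+R^k_{k1}\Theta_1+R^k_{k2}\Theta_2=0,\qquad k=1,2.\tag{2}$$

**Proof.** Denote the left side by $Z$. The admissible deviations of Player $k$ are $u_k=\Theta_kX+v$ with $v\in L^2_{\mathbb F}$. Itô's formula gives
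$$J_k=\langle P_k(i)x,x\rangle+\mathbb E\int_0^\infty\big[2\langle ZX,v\rangle+\langle R^k_{kk}v,v\rangle\big]dt.$$
If $Z=0$, then $v=0$ is optimal. If $Z(i)x\ne0$, then for small $\varepsilon>0$ the feedback $v=-\varepsilon ZX$ is admissible and lowers the cost. ∎

We call a game *standard* if $Q^k(i)>0$, $R^k_{kk}=I$, and all other blocks of $W^k$ vanish. We call it *dissipative* if $A(i)+A(i)^\top<0$ for all $i$.

For a standard game and a pair $P=(P_1,P_2)$ of symmetric families, set $H_k=B_kB_k^\top$ and $M=A-H_1P_1-H_2P_2$. The *Riccati field* is
$$\mathcal R_k(P)(i)=\big[M^\top P_k+P_kM+P_kH_kP_k+Q^k\big](i)+\sum_j\pi_{ij}P_k(j).\tag{3}$$
It is affine in $(H_1,H_2)$. At a positive definite zero of $\mathcal R$, the family $P_1$ verifies Condition (A) for $M$. By Proposition 2.1, the formula $\Theta_k=-B_k^\top P_k$ is therefore a homeomorphism from the positive definite zeros onto the equilibrium gains.

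A *sink* of a vector field is a zero at which the Jacobian is Hurwitz. Sinks are preserved by affine changes of coordinates and by positive multiples of the field. Finitely many sinks persist, as distinct nearby sinks, under small $C^1$ perturbations. We use these facts freely.

An *attracting equilibrium* is a positive definite sink of $\mathcal R$. Its gain is isolated. The equation $\dot P=\mathcal R(P)$ is the Riccati system of the finite horizon game, written in time-to-go. Hence an attracting equilibrium is the long-horizon limit of finite horizon equilibria for an open set of terminal weights.

**Remark 2.2.** For general coefficients close to standard ones, (2) determines $\Theta$ as a function of $P$. Substituting it in $\mathcal L_\Theta P_k+W^k_\Theta$ gives a small perturbation of $\mathcal R$. Attracting equilibria therefore persist as isolated equilibrium gains under small changes of $A$, $B_k$, $W^k$ and $\Pi$. In particular, one may make $R^k_{ll}>0$, as is assumed in [2].

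The inhomogeneous terms are governed by the matrix
$$G=G(P)=\begin{pmatrix}M^\top&-P_1H_2\\-P_2H_1&M^\top\end{pmatrix}.\tag{4}$$
We use the following result from [2, Section 2]. If a family $\tilde M$ satisfies Condition (A) and $\varphi\in L^2_{\mathbb F}$, then the BSDE $dY=-[\tilde M(\alpha)^\top Y+\varphi]dt+d\mathsf m$ has a unique solution with $Y\in L^2_{\mathbb F}$ and $\mathsf m$ a square integrable martingale starting at zero.

**Proposition 2.3.** *In a standard game, let $P$ be a positive definite zero of $\mathcal R$ with gain $\Theta$. Suppose that $G(P)^\top$ satisfies Condition (A). Then, for all inhomogeneous data, exactly one $\nu$ makes $(\Theta,\nu)$ a closed-loop Nash equilibrium.*

**Proof.** Given $\nu_l$, let $\eta_k\in L^2_{\mathbb F}$ solve
$$d\eta_k=-\big[M^\top\eta_k+P_k(B_l\nu_l+b)+q^k+\Theta_1^\top\rho_1^k+\Theta_2^\top\rho_2^k\big]dt+d\mathsf m_k.$$
Apply Itô's formula to $\langle P_kX,X\rangle+2\langle\eta_k,X\rangle$. The cost of $u_k=\Theta_kX+v$ equals $\mathbb E\int_0^\infty|v+B_k^\top\eta_k+\rho^k_k|^2dt$ plus a term independent of $v$. So $\nu$ gives an equilibrium exactly when $\nu_k=-B_k^\top\eta_k-\rho_k^k$ for both $k$.

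After this substitution, the equations for $\eta=(\eta_1;\eta_2)$ become $d\eta=-[G\eta+\varphi]dt+d\mathsf m$, with $\varphi\in L^2_{\mathbb F}$ determined by the data. This BSDE has a unique solution. ∎

The next two lemmas are standard facts of singular perturbation [15] and averaging [16], in the forms we need.

**Lemma 2.4.** *Let $(g_\varepsilon,h_\varepsilon)(x,y)\to(g,h)(x,y)$ in $C^1_{\rm loc}$ as $\varepsilon\downarrow0$. Suppose that $h(x,\phi(x))=0$ near $x_0$ for a smooth $\phi$, that $h_y(x_0,\phi(x_0))$ is Hurwitz, and that $x_0$ is a sink of the reduced field $g(x,\phi(x))$. Then, for small $\varepsilon$, the field $(\varepsilon g_\varepsilon,h_\varepsilon)$ has a sink converging to $(x_0,\phi(x_0))$.*

**Proof.** The reduced Jacobian is $S=g_x-g_yh_y^{-1}h_x$. Thus the Jacobian of $(g,h)$ is invertible and the zero persists. Write the Jacobian of $(\varepsilon g_\varepsilon,h_\varepsilon)$ at the new zero as $\left(\begin{smallmatrix}\varepsilon a&\varepsilon b\\c&d\end{smallmatrix}\right)$. Of its eigenvalues, $\dim y$ converge to those of $h_y$. Moreover,
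$$\det\begin{pmatrix}a-\mu I&b\\c&d-\varepsilon\mu I\end{pmatrix}\longrightarrow\det h_y\cdot\det(S-\mu I)$$
locally uniformly in $\mu$. The remaining eigenvalues are therefore $\varepsilon(\mu+o(1))$, where $\mu$ runs through the eigenvalues of $S$. ∎

**Lemma 2.5.** *Let $T$ be a skew-symmetric operator with $e^{2\pi T}=I$. For a polynomial field $f$, put $\bar f(x)=\frac1{2\pi}\int_0^{2\pi}e^{-tT}f(e^{tT}x)\,dt$.*

*(a) If linear maps $L_\omega$ converge to $L$ as $\omega\to\infty$ and $\bar L$ is Hurwitz, then $\omega T+L_\omega$ is Hurwitz for large $\omega$.*

*(b) Every sink $x_0$ of $\bar f$ satisfies $Tx_0=0$, and for large $\omega$ the field $\omega T+f$ has a sink converging to $x_0$.*

**Proof.** (a) The function $Z_\omega(t)=e^{-\omega tT}e^{t(\omega T+L_\omega)}$ solves $\dot Z=e^{-\omega tT}L_\omega e^{\omega tT}Z$. The coefficients are bounded and converge weakly to $\bar L$ on bounded intervals. By the Arzelà–Ascoli theorem, $Z_\omega(t)\to e^{t\bar L}$. Choose $t>0$ with $\|e^{t\bar L}\|<1$. Since $e^{\omega tT}$ is orthogonal, $\|e^{t(\omega T+L_\omega)}\|<1$ for large $\omega$.

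(b) The field $\bar f$ commutes with $e^{tT}$, so its isolated zeros are fixed by this group. Let $E$ be the orthogonal projection on $\ker T$. On $\ker T$ we have $\bar f=Ef$. The zeros of $\omega T+f$ are the solutions of
$$Ef(x)=0,\qquad Tx+\omega^{-1}(I-E)f(x)=0.$$
At $\omega^{-1}=0$, the point $x_0$ is a nondegenerate solution. It continues to solutions $x_\omega\to x_0$. Apply (a) with $L_\omega=Df(x_\omega)$, for which $\bar L=D\bar f(x_0)$. ∎

## 3. Cubic matrix networks with many sinks

This section treats an auxiliary class of vector fields, which Section 4 will realize inside the Riccati field.

A *network* with $\ell$ nodes of size $d$ is a field on $(\mathbb R^{d\times d})^\ell$ of the form
$$\dot x_r=-c_rx_rx_r^\top x_r+a_rx_r+\sum_{s\ne r}E_{rs}x_sF_{sr}+C_r,\qquad1\le r\le\ell,\tag{5}$$
with scalars $c_r\ge0$ and $d\times d$ matrices $a_r,E_{rs},F_{sr},C_r$.

In any even dimension, put $\mathsf J=I\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We identify $\mathbb C^{p\times p}$ with the real $2p\times2p$ matrices commuting with $\mathsf J$. A network is *complex* if $d$ is even and its coefficients commute with $\mathsf J$. Its sinks are still understood in the whole real space.

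**Theorem 3.1.** *(i) There is a complex network with one node of size $2$ and at least two sinks.*

*(ii) There is an integer $L$ such that, for every $p\ge1$, some complex network with at most $2L$ nodes of size $4p$ has at least $(32/27)^{2p^2}$ sinks.*

Two propositions prepare the proof. The first supplies a fixed number of matrix equations with many solutions.

**Proposition 3.2.** *For generic $E_1,\dots,E_4\in\mathbb C^{3p\times3p}$, the system*
$$\begin{pmatrix}I&x_1&x_2\end{pmatrix}E_j\begin{pmatrix}I\\x_3\\x_4\end{pmatrix}=0,\qquad j=1,\dots,4,\tag{6}$$
*has at least $(32/27)^{2p^2}$ nondegenerate solutions in $(\mathbb C^{p\times p})^4$.*

**Proof.** Let $\mathrm{Gr}$ be the Grassmannian of $p$-planes in $\mathbb C^{3p}$, and let $\mathcal U_1,\mathcal U_2$ be the tautological bundles on $\mathrm{Gr}\times\mathrm{Gr}$. This variety has dimension $4p^2$. The bilinear forms $E_j$ define a section of the bundle $(\mathcal U_1^*\otimes\mathcal U_2^*)^{\oplus4}$, which has rank $4p^2$. System (6) describes its zeros in an affine chart.

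These sections span every fibre. Hence a generic one vanishes transversally and has no zero outside the chart. Its number $N$ of zeros is the degree of the top Chern class [17, Chapter 5]. Let $y=(y_a)$ and $z=(z_b)$ be the Chern roots of $\mathcal U_1^*$ and $\mathcal U_2^*$. Then
$$N=\int\Phi^2,\qquad\Phi(y,z)=\prod_{a,b=1}^p(y_a+z_b)^2=\sum_{\lambda,\mu}c_{\lambda\mu}s_\lambda(y)s_\mu(z).$$
Here the $s_\lambda$ are Schur polynomials. Since $\Phi$ has degree $2p$ in each variable, only partitions inside the $p\times2p$ rectangle occur.

Let $\lambda^\vee$ be the complementary partition in this rectangle. We use three classical identities [18]:
$$\int_{\mathrm{Gr}}s_\lambda s_{\mu^\vee}=\delta_{\lambda\mu},\qquad s_{\lambda^\vee}(y)=(y_1\cdots y_p)^{2p}s_\lambda(y^{-1}),\qquad\sum_{\text{all }\lambda}s_\lambda(y)s_\lambda(z)=\prod_{a,b}\frac1{1-y_az_b}.$$
We have $\Phi(y,z)=(\prod y_a\prod z_b)^{2p}\Phi(y^{-1},z^{-1})$, so the second identity gives $c_{\lambda^\vee\mu^\vee}=c_{\lambda\mu}$. The first then gives $N=\sum c_{\lambda\mu}^2$. Applying the second identity in $z$ alone yields
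$$\prod_{a,b}(1+y_az_b)^2=\sum_{\lambda,\mu}c_{\lambda\mu}s_\lambda(y)s_{\mu^\vee}(z).$$
Set all variables equal to $t\in(0,1)$. The Cauchy–Schwarz inequality and the third identity give
$$(1+t^2)^{4p^2}\le N(1-t^2)^{-2p^2}.$$
The choice $t^2=1/3$ proves the bound. ∎

Let $f$ be a field on $(\mathbb R^{d\times d})^4$. A *program* of length $L$ for $f$ is a list $w_1,\dots,w_L$ of $d\times d$ matrix functions of $x$, starting with $w_r=x_r$ for $r\le4$. Each later entry is one of the following:

- a constant matrix;
- a real linear combination of earlier entries;
- a product $w_aw_b^\top w_c$, where $a,b,c$ are distinct earlier indices.

We require that, for each $r\le4$, some index $o(r)>4$ has $w_{o(r)}=x_r+f_r(x)$. Using copies of entries and identity matrices, a program can form ordinary products and transposes.

**Proposition 3.3.** *Suppose that $f$ has a program of length $L$ and at least $N$ sinks. Then some network with at most $2L$ nodes of size $2d$ has at least $N$ sinks. It can be taken complex if $d$ is even and the constants of the program commute with $\mathsf J$.*

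**Proof.** Attach a node $\xi_r\in\mathbb R^{2d\times2d}$ to each entry. Let $v_r=[\xi_r]_{11}$ be its upper left block, and put $\iota(v)=\operatorname{diag}(v,0)$. Fix small parameters $\theta,\delta>0$.

For $r\le4$, set
$$\dot\xi_r=\delta\big(-\xi_r+\iota(v_{o(r)})\big).$$
If $w_r$ is a constant $C$ or a combination $\sum t_sw_s$, set, respectively,
$$\dot\xi_r=-\xi_r+\iota(C)\qquad\text{or}\qquad\dot\xi_r=-\xi_r+\iota\Big(\sum t_sv_s\Big).$$
If $w_r=w_aw_b^\top w_c$, add one more node $\eta_r$ and set
$$\dot\eta_r=-\theta\eta_r\eta_r^\top\eta_r-\eta_r+Z,\qquad Z=\begin{pmatrix}v_a&0\\v_b&v_c\end{pmatrix},\qquad\dot\xi_r=-\xi_r-\theta^{-1}\iota([\eta_r]_{12}).$$
Each coupling moves a multiple of one block of a node to one block of another node, and each ordered pair of nodes has at most one coupling. This is therefore a network. It is complex under the stated condition.

For bounded $Z$ and small $\theta$, the equation $\dot\eta_r=0$ has a solution $\eta_r=Z+O(\theta)$, smooth in $(Z,\theta)$. The Jacobian in $\eta_r$ there is $-I+O(\theta)$. Since $[Z]_{12}=0$,
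$$-\theta^{-1}[\eta_r]_{12}=[\eta_r\eta_r^\top\eta_r]_{12}\longrightarrow[ZZ^\top Z]_{12}=v_av_b^\top v_c$$
in $C^1_{\rm loc}$ as $\theta\to0$.

Freeze $\xi_1,\dots,\xi_4$. The other nodes form a triangular system with Hurwitz diagonal blocks. At its rest point, $v_{o(r)}=v_r+f^\theta_r(v_1,\dots,v_4)$, where $f^\theta\to f$ in $C^1_{\rm loc}$. The reduced field equals $f^\theta$ on the upper left blocks of $\xi_1,\dots,\xi_4$, and minus the identity on their other blocks. Fix $\theta$ so small that $f^\theta$ has $N$ sinks, and apply Lemma 2.4 as $\delta\to0$. ∎

**Proof of Theorem 3.1.** (i) Take
$$\dot x=-xx^\top x+(I+\beta\mathsf J)x+\gamma I,\qquad\beta^2=\tfrac{26}{81},\quad\gamma^2=\tfrac{210}{729}.$$
A complex number $x$ with $\rho=|x|^2$ is a zero when $(1-\rho+\mathrm i\beta)x=-\gamma$. Such zeros correspond to the roots of
$$g(\rho)=\rho\big((1-\rho)^2+\beta^2\big)-\gamma^2=(\rho-\tfrac59)(\rho-\tfrac69)(\rho-\tfrac79).$$
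On matrices commuting with $\mathsf J$, the Jacobian is $w\mapsto(1-2\rho+\mathrm i\beta)w-x^2\bar w$. It has trace $2-4\rho$ and determinant $g'(\rho)$. On matrices anticommuting with $\mathsf J$, it is $w\mapsto(1-3\rho)w+\beta\mathsf Jw$. Both maps are Hurwitz at $\rho=5/9$ and at $\rho=7/9$.

(ii) Choose the $E_j$ as in Proposition 3.2. Regard $x_1,\dots,x_4$ as arbitrary real $2p\times2p$ matrices. Let $\varphi(x)$ consist of the four left sides of (6) and the four commutators $x_r\mathsf J-\mathsf Jx_r$. Each nondegenerate complex solution of (6) is a zero of $\varphi$ at which $D\varphi$ is injective. It is thus a sink of $f=-\nabla\frac12|\varphi|^2$, whose Jacobian there is $-D\varphi^\top D\varphi$.

The components of $f$ are sums of products of the variables, of constants commuting with $\mathsf J$, and of their transposes. The formulas do not depend on $p$. Hence $f$ has a program whose length $L$ is independent of $p$, and Proposition 3.3 applies with $d=2p$. ∎

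## 4. The number of equilibria of Problem (M-GLQ)

We begin with the upper bound. It holds because the CAREs are nonlinear only through $O(mnD)$ quantities.

**Theorem 4.1.** *Every game described in Section 1 has at most $3^{6mnD}$ isolated equilibrium gains.*

**Proof.** We may assume that a stabilizer $\Theta^0$ exists. For $\Theta,Z_1,Z_2\in\mathcal D(\mathbb R^{2m\times n})$, define the quadratic expressions
$$\mathcal P_k=-\mathcal L_{\Theta^0}^{-1}\big[W^k_\Theta+Z_k^\top(\Theta-\Theta^0)+(\Theta-\Theta^0)^\top Z_k\big].$$
Let $\mathcal V\subset\mathbb R^{6mnD}$ be the set of $(\Theta,Z_1,Z_2)$ such that $Z_k=B^\top\mathcal P_k$ and (2) holds with $P_k=\mathcal P_k$, for both $k$.

On $\mathcal V$ we have $\mathcal L_\Theta\mathcal P_k+W^k_\Theta=0$. Conversely, if $\mathcal L_\Theta P_k+W_\Theta^k=0$ and $Z_k=B^\top P_k$, then $\mathcal P_k=P_k$. By Proposition 2.1, the equilibrium gains are homeomorphic to the open subset of $\mathcal V$ on which $\Theta$ is a stabilizer. Each isolated gain therefore gives a connected component of $\mathcal V$.

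By Milnor's theorem [19], a subset of $\mathbb R^e$ defined by equations of degree at most two has at most $2\cdot3^{e-1}$ components. ∎

Our main result is the matching lower bound.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $1\le m\le n$, $D\ge1$ and every generator $\Pi$, some standard dissipative game has at least $2^{cmnD}$ attracting equilibria. For arbitrary inhomogeneous data, each of these equilibria extends to exactly one closed-loop Nash equilibrium $(\Theta,\nu)$.*

We first work with one regime. Say that a game has *type* $(n,m,N)$ if it is standard and dissipative, has $D=1$ and dimensions $n,m$, and has at least $N$ attracting equilibria at which the matrix (4) is Hurwitz.

**Proposition 4.3.** *If a network with $\ell$ nodes of size $d$ has at least $N$ sinks, then there is a game of type $(2\ell d,\ell d,N)$.*

**Proof.** *Step 1: the game.* After a small perturbation, all $c_r$ in (5) are positive. Rescaling each $x_r$ by a positive number, we may assume $c_r=9/(4r)$. Put
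$$\Lambda=\operatorname{diag}(I_d,2I_d,\dots,\ell I_d),\qquad\gamma_{rs}=\frac{r+s}{(r-s)^2}\quad(r\ne s).$$
Let $\hat E$ and $F$ have zero diagonal blocks and off-diagonal blocks $\hat E_{rs}=E_{rs}/(2\gamma_{rs})$ and $F_{rs}$. Let $C,\Delta,\Delta'$ be block diagonal, with blocks $C_r$ and
$$\Delta_r=a_r-\sum_{s\ne r}\gamma_{rs}\hat E_{rs}\hat E_{sr},\qquad\Delta'_r=-\sum_{s\ne r}\gamma_{rs}F_{rs}F_{sr}.$$
For small $\varepsilon>0$, define
$$K=-2\Lambda+\varepsilon\hat E+\varepsilon^2\Delta,\qquad K'=-2\Lambda+\varepsilon F+\varepsilon^2\Delta',$$
$$A=\operatorname{diag}(K^\top+\Lambda,\ K'+\Lambda),\qquad B_1=\binom0I,\qquad B_2=\binom I0,$$
$$P_1^0=\operatorname{diag}(4\Lambda,\Lambda),\qquad P_2^0=\operatorname{diag}(\Lambda,4\Lambda).$$
Choose $Q^1,Q^2$ so that
$$\mathcal R_1(P^0)=-\mathcal R_2(P^0)=\varepsilon^3\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}.$$
As $\varepsilon\to0$,
$$A\to-\operatorname{diag}(\Lambda,\Lambda),\qquad Q^1\to\operatorname{diag}(16\Lambda^2,3\Lambda^2),\qquad Q^2\to\operatorname{diag}(3\Lambda^2,16\Lambda^2).$$
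The game is therefore standard and dissipative for small $\varepsilon$.

*Step 2: slow and fast variables.* Write
$$P_1=P_1^0+\begin{pmatrix}U&Y_1\\Y_1^\top&V'\end{pmatrix},\qquad P_2=P_2^0+\begin{pmatrix}V&Y_2\\Y_2^\top&U'\end{pmatrix}.$$
Block multiplication in (3) turns $\dot P=\mathcal R(P)$ into
$$\begin{aligned}
\dot Y_1&=(K-V)Y_1+Y_1(K'-V')-(4\Lambda+U)Y_2+\varepsilon^3C,\\
\dot Y_2&=(K-V)Y_2+Y_2(K'-V')-Y_1(4\Lambda+U')-\varepsilon^3C,\\
\dot U&=KU+UK^\top-V(4\Lambda+U)-(4\Lambda+U)V-Y_1Y_1^\top,\\
\dot V&=KV+VK^\top-V^2-Y_1Y_2^\top-Y_2Y_1^\top,\\
\dot U'&=K'^\top U'+U'K'-V'(4\Lambda+U')-(4\Lambda+U')V'-Y_2^\top Y_2,\\
\dot V'&=K'^\top V'+V'K'-V'^2-Y_1^\top Y_2-Y_2^\top Y_1.
\end{aligned}$$
Introduce new coordinates by
$$\tfrac12(Y_1-Y_2)=\varepsilon x+\varepsilon^2y,\qquad\tfrac12(Y_1+Y_2)=\varepsilon^2z,\qquad(U,V,U',V')=\varepsilon^2(u,v,u',v'),$$
where $x$ is block diagonal and $y$ has zero diagonal blocks. Put
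$$\mathcal AZ=2(\Lambda Z+Z\Lambda),\qquad\mathcal CZ=2(\Lambda Z-Z\Lambda),\qquad\mathcal TZ=\hat EZ+ZF.$$
We have $\mathcal Cx=0$, and $\mathcal Cz$ and $\mathcal Tx$ have zero diagonal blocks. Let $[\cdot]_{\rm d}$ denote the block diagonal part. The system becomes
$$\begin{aligned}
\dot x&=\varepsilon^2\Big(\big[\mathcal Ty+(\Delta+\tfrac12u-v)x+x(\Delta'+\tfrac12u'-v')+C\big]_{\rm d}+O(\varepsilon)\Big),\\
\dot y&=-\mathcal Cz+\mathcal Tx+O(\varepsilon),\\
\dot z&=\mathcal Cy-2\mathcal Az+O(\varepsilon),\\
\dot u&=-\mathcal Au-2\mathcal Av-xx^\top+O(\varepsilon),\\
\dot v&=-\mathcal Av+2xx^\top+O(\varepsilon).
\end{aligned}$$
The equations for $u',v'$ are those for $u,v$ with $x^\top x$ in place of $xx^\top$. Each remainder is $\varepsilon$ times a polynomial in $\varepsilon$ and the variables.

*Step 3: the reduced field.* Set $\varepsilon=0$ in the fast equations, that is, in all equations but the first. On an off-diagonal block $(r,s)$, the pair $(y,z)$ has coefficient matrix
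$$\begin{pmatrix}0&-2(r-s)\\2(r-s)&-4(r+s)\end{pmatrix},$$
which is Hurwitz. The block $z_{rr}$ has coefficient $-8r$. The systems for $(u,v)$ and $(u',v')$ are triangular with diagonal $-\mathcal A$. So the fast Jacobian is Hurwitz.

At the fast rest point,
$$y_{rs}=\gamma_{rs}(\hat E_{rs}x_s+x_rF_{rs}),\qquad v_{rr}=\frac{x_rx_r^\top}{2r},\qquad u_{rr}=-\frac{5x_rx_r^\top}{4r},$$
and $v'_{rr},u'_{rr}$ are given by the same formulas with $x_r^\top x_r$. Consequently,
$$[\mathcal Ty]_{rr}=\sum_{s\ne r}\gamma_{rs}\big(\hat E_{rs}\hat E_{sr}x_r+2\hat E_{rs}x_sF_{sr}+x_rF_{rs}F_{sr}\big),$$
and the terms in $u,v,u',v'$ contribute $-\frac9{4r}x_rx_r^\top x_r$. By the choice of $\hat E,\Delta,\Delta'$, the reduced field is exactly (5).

Lemma 2.4, with small parameter $\varepsilon^2$, gives $N$ distinct sinks of $\mathcal R$. They converge to $P^0$, so they are positive definite. At $\varepsilon=0$ and $P=P^0$, the matrix $G$ splits into triangular $2\times2$ blocks with diagonal entries $-2r$. Hence $G$ is Hurwitz at these sinks for small $\varepsilon$. ∎

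The game just built uses half as many inputs per player as it has states. We now let many copies share the same inputs by making them oscillate at different frequencies.

**Proposition 4.4.** *Suppose that a complex network with $\ell$ nodes of size $d$ has at least $N$ sinks, and put $h=\ell d/2$. Then for every integer $g\ge1$ there is a game of type $(4hg,h,N^g)$.*

**Proof.** Apply Proposition 4.3 to the disjoint union of $g$ copies of the network. This gives a game $(A,B_k,Q^k)$ of type $(4hg,2hg,N^g)$, with Riccati field $\mathcal R$. With $\mathsf J$ of order $2h$, put
$$\Gamma_0=\operatorname{diag}(\mathsf J,2\mathsf J,\dots,g\mathsf J),\qquad\Gamma=\operatorname{diag}(\Gamma_0,\Gamma_0).$$
The matrices $\Lambda,\hat E,F,\Delta,\Delta',C$ do not couple different copies, and their blocks commute with $\mathsf J$. They therefore commute with $\Gamma_0$. It follows that $A,Q^1,Q^2$ commute with $\Gamma$.

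Let $\beta\in\mathbb R^{2hg\times h}$ be a vertical stack of $g$ copies of $\sqrt2\,I_h\otimes\binom10$. The $(j,j')$ block of $e^{t\Gamma_0}\beta\beta^\top e^{-t\Gamma_0}$ is
$$2I_h\otimes\binom{\cos jt}{\sin jt}\begin{pmatrix}\cos j't&\sin j't\end{pmatrix},$$
whose mean over $[0,2\pi]$ is $\delta_{jj'}I$. Set $\hat B_1=\binom0\beta$ and $\hat B_2=\binom\beta0$. Then $e^{t\Gamma}\hat B_k\hat B_k^\top e^{-t\Gamma}$ has mean $H_k$.

Let $\hat{\mathcal R}$ and $\hat G$ be given by (3) and (4) for the data $(A,\hat B_k,Q^k)$. Consider the standard dissipative game $(A+\omega\Gamma,\hat B_k,Q^k)$. Its Riccati field is $\omega T+\hat{\mathcal R}$, where
$$(TP)_k=P_k\Gamma-\Gamma P_k,\qquad(e^{tT}P)_k=e^{-t\Gamma}P_ke^{t\Gamma}.$$
Since (3) is affine in $(H_1,H_2)$, the average of $\hat{\mathcal R}$ is $\mathcal R$. By Lemma 2.5(b), each of the $N^g$ equilibria $P$ commutes with $\Gamma$ and is the limit of attracting equilibria $P^\omega$ of the new game.

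At $P^\omega$, the matrix (4) of the new game is $-\omega\operatorname{diag}(\Gamma,\Gamma)+\hat G(P^\omega)$. The average of $\hat G(P)$ is $G(P)$. By Lemma 2.5(a), this matrix is Hurwitz for large $\omega$. ∎

**Proof of Theorem 4.2.** *Step 1: adding dimensions.* A game of type $(n,m,N)$ yields one of type $(n',m',N)$ whenever $n'\ge n$ and $m'\ge m$. To add an input, append a zero column to each $B_k$. To add a state, append an uncontrolled, decoupled coordinate with drift $-1$ and weight $1$, and replace $P_k$ by $\operatorname{diag}(P_k,\frac12)$.

To check that the type is preserved, note that the Jacobian of $\mathcal R$ sends $(Z_1,Z_2)$ to
$$\big(M^\top Z_k+Z_kM-P_kH_lZ_l-Z_lH_lP_k\big)_{k=1,2}.$$
The enlarged Jacobian is thus the direct sum of the old one, $G-I$ and $-2I$. The matrix $G$ becomes $G\oplus(-I)$.

*Step 2: one regime.* We construct a game of type $(n,m,N)$ with $\log_2N\ge cmn$.

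If $n=2$ or $3$, apply Proposition 4.3 to the scalar network $\dot x=x-x^3$. It gives type $(2,1,2)$, and $mn\le9$.

If $n\ge4$, put $m_0=\min\{m,\lfloor n/4\rfloor\}$, so that $m_0\ge m/7$. Let $L$ be as in Theorem 3.1.

Suppose first that $m_0<4L$. Theorem 3.1(i) and Proposition 4.4, with $h=1$ and $g=\lfloor n/4\rfloor$, give
$$\log_2N\ge\frac n7\ge\frac{mn}{196L}.$$

Suppose next that $m_0\ge4L$. Take
$$p=\Big\lfloor\frac{m_0}{4L}\Big\rfloor\ge\frac{m_0}{8L},\qquad g=\Big\lfloor\frac n{4m_0}\Big\rfloor\ge\frac n{8m_0}.$$
The network of Theorem 3.1(ii) has $h\le4Lp\le m_0$, and so $4hg\le n$. Proposition 4.4 gives
$$\log_2N\ge2p^2g\log_2\frac{32}{27}\ge\frac{mn}{1792L^2}\log_2\frac{32}{27}.$$
In each case, Step 1 brings the dimensions up to $(n,m)$.

*Step 3: $D$ regimes.* Let $(A,B_k,Q^k)$ be this game, with Riccati field $\mathcal R^0$. Use the coefficients $(\kappa A,\sqrt\kappa B_k,\kappa Q^k)$ in every regime. The new Riccati field, divided by $\kappa$, is
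$$\mathcal R^0(P(i))+\kappa^{-1}\sum_j\pi_{ij}P(j).$$
Choose one of the $N$ equilibria independently for each regime. All $N^D$ choices are sinks when $\kappa^{-1}=0$, and they persist for large $\kappa$.

Along each of these sinks, $\kappa^{-1}G(i)$ converges to a Hurwitz matrix $G_i$. Choose $Z(i)>0$ with $G_iZ(i)+Z(i)G_i^\top=-I$. This family verifies Condition (A) for $G^\top$ when $\kappa$ is large. Proposition 2.3 gives the last assertion. ∎

**Remark 4.5.** By Remark 2.2, there are at least $2^{cmnD}$ isolated equilibrium gains on an open set of games.

The players also cannot rank the equilibria constructed in Theorem 4.2 independently of the initial value. In Proposition 4.3, the matrices $P_k$ belonging to two sinks $x\ne\tilde x$ differ by
$$\pm\varepsilon\begin{pmatrix}0&x-\tilde x\\(x-\tilde x)^\top&0\end{pmatrix}+o(\varepsilon),$$
which is indefinite for small $\varepsilon$. For large $\omega$ and $\kappa$, the later steps preserve this property in at least one regime.

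**Corollary 4.6.** *The estimate (1) holds for all $n\ge m\ge1$ and $D\ge1$.*

**Proof.** Only the lower bound for $n=1$ remains. The game $A=3/2$, $B_k=1$, $Q^k=2$ has the zeros $(P_1,P_2)=(1,2)$ and $(2,1)$. At both, the Jacobian has trace $-6$ and determinant $1$. The persistence argument of Step 3 gives $2^D$ attracting equilibria. ∎

So far the multiplicity is already present within each regime. We now show that switching alone can create it. The *frozen game* at $i$ is the one-regime game with the coefficients of regime $i$.

**Theorem 4.7.** *There is an absolute constant $c'>0$ with the following property. Let $1\le m\le n$, and suppose that either $n\ge2$ and $D\ge2$, or $n=1$ and $D\ge6$. Then there are an irreducible generator and a standard dissipative game such that:*

*(i) every frozen game has exactly one equilibrium gain;*

*(ii) the game with jumps has at least $2^{c'mnD}$ attracting equilibria.*

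**Proof.** In each regime of our games, at least one player has a zero input matrix. In the frozen game, that player's gain is zero by (2). The other player faces an ordinary LQ problem with Hurwitz $A$ and $Q^k>0$, which has a unique optimal gain. This proves (i).

Let $n\ge2$. Take the game $(A,B_k,Q^k)$ of type $(n,m,N)$ from Step 2 above, with Riccati field $\mathcal R^0$. Divide $\mathcal S$ into $\lfloor D/2\rfloor$ groups of size two or three. Use $A$ and $Q^k$ in all regimes. In a group of size $e$, give one regime the inputs $(\sqrt eB_1,0)$ and the others the inputs $(0,\sqrt{e/(e-1)}B_2)$. The one-regime Riccati fields $\mathcal R^i$ of the group then have mean $\mathcal R^0$.

Let all transition rates within a group be $1/\varepsilon$, and for the moment allow no other transitions. In one group write $P(i)=\bar P+y_i$ with $\sum_iy_i=0$. After multiplication by $\varepsilon$, the Riccati field is
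$$\dot{\bar P}=\frac\varepsilon e\sum_i\mathcal R^i(\bar P+y_i),\qquad\dot y_i=-ey_i+O(\varepsilon).$$
Its reduced field is $\mathcal R^0$. By Lemma 2.4, each group has $N$ positive definite sinks for small $\varepsilon$. In total there are $N^{\lfloor D/2\rfloor}\ge2^{cmnD/3}$. They persist when we add small positive rates between the groups, which makes the chain irreducible.

For $n=1$, take $\lfloor D/6\rfloor$ copies of the six-regime game of Example 5.2 below, which has two attracting equilibria. In the remaining regimes put $A=-1/2$, $B_k=0$ and $Q^k=1$. Adding small positive rates as before leaves at least $2^{\lfloor D/6\rfloor}\ge2^{D/11}$ attracting equilibria. ∎

## 5. Examples

The first example displays the bifurcation behind Proposition 4.3. The second completes the proof of Theorem 4.7.

**Example 5.1.** Let $D=1$ and
$$\dot X_1=-X_1+u_2,\qquad\dot X_2=-X_2+u_1,\qquad Q^1=\operatorname{diag}(a,3),\qquad Q^2=\operatorname{diag}(3,a).$$
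For large $a$, each player cares most about the coordinate driven by the opponent. If $a=16+9\xi^2$ and $w=\sqrt{4+2\xi^2}$, substitution in (3) shows that
$$P_1=\begin{pmatrix}2w&\xi\\\xi&w-1\end{pmatrix},\qquad P_2=\begin{pmatrix}w-1&-\xi\\-\xi&2w\end{pmatrix}$$
is a positive definite zero. Two branches of equilibria thus appear at $a=16$. At $\varepsilon=0$, the game of Proposition 4.3 is a direct sum of rescaled copies of this critical game.

For $a=160$, the two branches have the gains
$$\Theta_1=-(\pm4,\ 5),\qquad\Theta_2=-(5,\ \mp4).$$
Both are attracting, since the Jacobian has characteristic polynomial
$$(s+12)(s^2+36s+320)(s^3+24s^2+304s+3456).$$

**Example 5.2.** Let $n=m=1$. Label six regimes by $(k,j)$, with $k\in\{1,2\}$ and $j\in\{1,2,3\}$. From $(k,j)$, the chain jumps at rate $\delta$ to $(l,1)$. If $j<3$, it also jumps at rate $\delta$ to $(k,j+1)$. Put $a=686/225$ and
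$$A\equiv-\tfrac12,\qquad B_k(k,j)=\delta^{-1/2},\qquad B_l(k,j)=0,\qquad Q^l(k,3)=a\delta^{-2}.$$
All other state weights equal $\delta^2$.

Use the coordinates $P_k(k,j)=\delta\sigma_{kj}$ and $P_l(k,j)=\delta^{1-j}y_{kj}$, and set $y_{k4}=a$. As $\delta\to0$, the Riccati field converges in $C^1_{\rm loc}$ to
$$\dot\sigma_{kj}=-\sigma_{kj}-\sigma_{kj}^2+y_{l1},\qquad\dot y_{kj}=-(1+2\sigma_{kj})y_{kj}+y_{k,j+1}.$$
With $(z_1,z_2)=(7/5,7/3)$, this field has the positive zero
$$1+2\sigma_{kj}=z_k,\qquad y_{kj}=az_k^{\,j-4}.$$
Indeed, $y_{11}=10/9=(z_2^2-1)/4$ and $y_{21}=6/25=(z_1^2-1)/4$.

Suppose that the Jacobian at this zero has an eigenvector $(\hat\sigma,\hat y)$ whose eigenvalue $\mu$ satisfies $\operatorname{Re}\mu\ge0$. Put $\hat y_{k4}=0$. Since $|\mu+z_k|\ge z_k$,
$$|\hat\sigma_{kj}|\le\frac{|\hat y_{l1}|}{z_k},\qquad\frac{|\hat y_{kj}|}{y_{kj}}\le\frac{|\hat y_{k,j+1}|}{y_{k,j+1}}+\frac{2|\hat\sigma_{kj}|}{z_k}.$$
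For $e_k=|\hat y_{k1}|/y_{k1}$, summing over $j$ gives
$$e_1\le\tfrac{36}{49}e_2,\qquad e_2\le\tfrac{60}{49}e_1.$$
As $36\cdot60<49^2$, we obtain $e_1=e_2=0$. Then $\hat\sigma=0$ and $\hat y=0$, a contradiction. The zero is therefore a sink, and exchanging the players gives a second one.

For small $\delta$, the game has at least two attracting equilibria, although its state is scalar and stable and only one player acts at any time.

## References

[1] A. W. Starr and Y. C. Ho, Nonzero-sum differential games, *J. Optim. Theory Appl.* 3 (1969), 184–206.

[2] F. Wu, X. Li and X. Zhang, Two person non-zero-sum linear-quadratic differential game with Markovian jumps in infinite horizon, arXiv:2405.10083.

[3] F. Wu, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic differential game with Markovian jumps in an infinite horizon, arXiv:2408.12818.

[4] G. P. Papavassilopoulos and G. J. Olsder, On the linear-quadratic, closed-loop, no-memory Nash game, *J. Optim. Theory Appl.* 42 (1984), 551–560.

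[5] A. J. T. M. Weeren, J. M. Schumacher and J. C. Engwerda, Asymptotic analysis of linear feedback Nash equilibria in nonzero-sum linear-quadratic differential games, *J. Optim. Theory Appl.* 101 (1999), 693–722.

[6] J. C. Engwerda, The solution set of the $N$-player scalar feedback Nash algebraic Riccati equations, *IEEE Trans. Automat. Control* 45 (2000), 2363–2368.

[7] C. Cavalagli, A. Bemporad and M. Zanon, Characterization and computation of feedback Nash equilibria in scalar discounted $N$-player linear quadratic games, arXiv:2606.13087.

[8] C. Possieri and M. Sassano, An algebraic geometry approach for the computation of all linear feedback Nash equilibria in LQ differential games, *Proc. 54th IEEE Conference on Decision and Control*, 2015.

[9] R. D. McKelvey and A. McLennan, The maximal number of regular totally mixed Nash equilibria, *J. Econom. Theory* 72 (1997), 411–425.

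[10] P. Poláčik, High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, *J. Differential Equations* 119 (1995), 24–53.

[11] S. A. Vakulenko, Dissipative systems generating any structurally stable chaos, *Adv. Differential Equations* 5 (2000), 1139–1178.

[12] W. Crawley-Boevey, Subrepresentations of general representations of quivers, *Bull. London Math. Soc.* 28 (1996), 363–366.

[13] H. Derksen, A. Schofield and J. Weyman, On the number of subrepresentations of a general quiver representation, *J. London Math. Soc.* 76 (2007), 135–147.

[14] O. L. V. Costa, M. D. Fragoso and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*, Springer, 2013.

[15] P. V. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, Academic Press, 1986.

[16] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

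[17] D. Eisenbud and J. Harris, *3264 and All That*, Cambridge University Press, 2016.

[18] W. Fulton, *Young Tableaux*, Cambridge University Press, 1997.

[19] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* 15 (1964), 275–280.
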